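# Lexical Ambiguity in the Associative-Commutative Lambek Calculus is Eliminable

Claude

*Autonomous unpublished manuscript*

## Abstract

By (Costa Florêncio, 2003), rigid grammars in **LP** (the Associative-Commutative Lambek calculus) and **LP**$_\emptyset$ (its variant with empty antecedents) cannot be learned from strings.

We determine what these grammars generate. If the distinguished type may be compound, every **LP** grammar is equivalent to a rigid product-free one. If it must be primitive, the count invariant is the only obstacle to rigidity, and two types per symbol always suffice. The latter two results preserve meanings, and they extend to lexicalized abstract categorial grammars, where word order is preserved. As applications, equivalence to some rigid grammar is decidable, and a single exponential already makes implicational linear logic Ackermann-hard.

## 1 Introduction

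A categorial grammar is *$k$-valued* if it assigns at most $k$ types to each symbol, and *rigid* if it is 1-valued. In (Kanazawa, 1998) the $k$-valued classical categorial grammars were shown to form a strict hierarchy, each level of which is learnable from strings in the sense of (Gold, 1967). For the Lambek calculi even rigid grammars are not learnable: see (Foret and Le Nir, 2002) for **L**, (Béchet and Foret, 2003) for **NL**, and (Costa Florêncio, 2003) for **LP**.

These negative results rest on particular chains of languages. They leave open how much a bound on lexical ambiguity restricts a grammar at all. For product-free **NL** the hierarchy is still strict (Béchet and Foret, 2005). For **L** it collapses: with a compound distinguished type, rigid grammars generate all context-free languages without the empty string (Safiullin, 2007), also when empty antecedents are allowed (Kuznetsov, 2021).

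Safiullin's method does not apply to **LP**. It starts from a context-free grammar, whereas **LP** languages need not even be semilinear (Pshenitsyn, 2023). It also keeps the alternatives inside a type apart by their position, which commutativity erases.

We show that the hierarchy nevertheless collapses for **LP** and **LP**$_\emptyset$, and we characterize the rigid languages when the distinguished type is primitive (Theorem 11). The construction preserves the meanings of all sentences (Theorem 15). It also applies to the abstract categorial grammars of (de Groote, 2001). Thus one lexical entry per word suffices, up to a single marker symbol, for every multiple context-free language (Theorem 16).

The closest earlier work is (Pshenitsyn, 2023), which shows that product can be eliminated from **LP** grammars. We take two ideas from it: naming subtypes by primitive types, and letting each symbol carry a bounded supply of rules. Lemma 6 is a variant of that paper's simulation. There, a symbol receives a separate type for each selection of rules. The new step is to make this selection within a single type (Lemmas 8 and 10).

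## 2 The Lambek Calculus

In the presence of commutativity $B/A$ and $A\backslash B$ are interderivable, and we write $A\multimap B$ for both. Types are built from primitive types with $\multimap$ and $\bullet$. We abbreviate $A_1\multimap(\cdots(A_m\multimap B))$ to $(A_1,\dots,A_m\multimap B)$, which is just $B$ if $m=0$. Antecedents are multisets, and their sum is written with a comma or with $+$.

$$p\vdash p\qquad \frac{\Gamma,A\vdash B}{\Gamma\vdash A\multimap B}\,[\multimap R]\qquad \frac{\Gamma\vdash A\quad \Delta,B\vdash C}{\Gamma,\Delta,A\multimap B\vdash C}\,[\multimap L]$$

$$\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma,\Delta\vdash A\bullet B}\,[\bullet R]\qquad \frac{\Gamma,A,B\vdash C}{\Gamma,A\bullet B\vdash C}\,[\bullet L]$$

Figure 1: The calculus **LP**$_\emptyset$. In **LP** all antecedents must be non-empty.

Cut is admissible in both calculi. The *order* of a product-free type is given by $\mathrm{ord}(p)=0$ and $\mathrm{ord}(A\multimap B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$.

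A grammar $G$ over an alphabet $\Sigma$ consists of finitely many assignments $a\mapsto A$ and a distinguished type $S$. Its language $L(G)$ contains $a_1\dots a_n$ iff $A_1,\dots,A_n\vdash S$ is derivable for some assignments $a_i\mapsto A_i$. We call $G$ *standard* if $S$ is primitive, as is customary in work on learnability.

The *count* $[A]$ of a type lies in the free abelian group on the primitive types:
$$[p]=p,\qquad [A\bullet B]=[A]+[B],\qquad [A\multimap B]=[B]-[A].$$
It extends additively to multisets. If $\Gamma\vdash C$ is derivable, then $[\Gamma]=[C]$ (van Benthem, 1986).

**Definition 1** *A language $L$ satisfies the* count condition *if there is a map $w:\Sigma\to\mathbb Z$ whose additive extension to strings has $w(\sigma)=1$ for all $\sigma\in L$.*

The language of a standard rigid grammar satisfies this condition: let $w(a)$ be the coefficient of the distinguished type in the count of the type of $a$. The language $\{a,aa\}$ does not satisfy it. Any language whose sentences each contain exactly one full stop does.

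**Definition 2** *A* clause *is a type*
$$D=((\Delta_1\multimap p_1),\dots,(\Delta_m\multimap p_m)\multimap p),\qquad m\ge0,\tag{1}$$
*where $p$, the $p_i$ and the members of the $\Delta_i$ are primitive, and no argument has the form $p_i\multimap p_i$. Its* head *is $p$.*

*Let $\Gamma$ be a multiset of clauses. A* tree *for $\Gamma\vdash p$ consists of a decomposition $\Gamma=D+\Gamma_1+\dots+\Gamma_m$, with $D$ as in (1), and a tree for each sequent $\Gamma_i,\Delta_i\vdash p_i$. We say that the root has* goal *$p$,* uses *$D$, and* releases *$\Delta_i$ to its $i$-th child.*

Every member of the antecedent of a node is used exactly once in the subtree at that node.

**Lemma 3** *If $\Gamma$ consists of clauses, then $\Gamma\vdash p$ is derivable in **LP**$_\emptyset$ iff it has a tree iff it is derivable in **LP**.*

*Proof:* Trees are the $\eta$-long normal natural deductions, which gives the first equivalence. In a tree no $\Gamma_i$ is empty. Otherwise the $i$-th child would have only primitive types in its antecedent, so $\Delta_i$ would be just $p_i$, which is excluded. Hence every node can be expanded into **LP** inferences. Finally, **LP** is contained in **LP**$_\emptyset$. $\square$

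A non-empty multiset $\Phi$ can be packed into one type in two ways. Fix a primitive type $s$. Let $\Phi^\bullet$ be the product of the members of $\Phi$, and let $\Phi^\uparrow$ be the lifted type $(\Phi\multimap s)\multimap s$.

**Lemma 4** *In either calculus, $\Gamma,\Phi\vdash s$ is derivable iff $\Gamma,\Phi^\bullet\vdash s$ is. The same holds for $\Phi^\uparrow$, provided in **LP** that $\Gamma$ is non-empty.*

*Proof:* From left to right use $[\bullet L]$, respectively $[\multimap R]$ and $[\multimap L]$. From right to left cut with $\Phi\vdash\Phi^\bullet$, respectively $\Phi\vdash\Phi^\uparrow$. $\square$

## 3 The construction of a rigid grammar

We first turn a grammar into a set of rules, of which a sentence needs only linearly many copies. Each symbol will carry copies of *all* the rules, together with the means to dispose of those that are not needed. The difficulty is to keep the disposal from interfering with the real derivation, since any two types in an antecedent can interact.

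**Definition 5** *A* system *consists of:*

- *a finite set $Q$ of primitive types, containing a distinct* token *$t_a$ for each $a\in\Sigma$;*
- *a finite list $R$ of non-primitive clauses over $Q$, called* rules*;*
- *a goal $q\in Q$ and an integer $c\ge1$.*

*For $\sigma=a_1\dots a_n$ let $t(\sigma)=t_{a_1}+\dots+t_{a_n}$. A* core *for $\sigma$ is a tree for $X,t(\sigma)\vdash q$, where $X$ consists of at most $cn$ copies of each rule.*

The *system of a grammar* $G$ has, besides the tokens, primitive types $\ell_A$ and $r_A$ for each subtype $A$ of a type of $G$ (including $S$). They stand for $A$ on the left and on the right of a sequent. The goal is $r_S$, and $c=2h+1$, where $h$ is the greatest length of a type of $G$. The rules are all the instances of Figure 2 whose subscripts are such subtypes. The terms in the last column are needed only in Section 4.

| simulates | rule | term |
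|---|---|---|
| axiom | $(\ell_p\multimap r_p)$ | $\lambda\alpha.\,\alpha$ |
| $[\multimap R]$, in **LP**$_\emptyset$ only | $((\ell_A\multimap r_B)\multimap r_{A\multimap B})$ | $\lambda f.\,f$ |
| $[\multimap R]$, in **LP** only | $(\ell_C,(\ell_C,\ell_A\multimap r_B)\multimap r_{A\multimap B})$ | $\lambda\alpha f.\,f\alpha$ |
| $[\multimap L]$ | $(\ell_{A\multimap B},r_A,(\ell_B\multimap r_C)\multimap r_C)$ | $\lambda\alpha\beta f.\,f(\alpha\beta)$ |
| $[\bullet R]$ | $(r_A,r_B\multimap r_{A\bullet B})$ | $\lambda\alpha\beta.\,\langle\alpha,\beta\rangle$ |
| $[\bullet L]$ | $(\ell_{A\bullet B},(\ell_A,\ell_B\multimap r_C)\multimap r_C)$ | $\lambda\alpha f.\,f(\pi_1\alpha)(\pi_2\alpha)$ |
| $a\mapsto A$ | $(t_a,(\ell_A\multimap r_S)\multimap r_S)$ | see Section 4 |

Figure 2: The rules of the system of $G$.

**Lemma 6** *In the system of $G$:*

1. *If $\sigma\in L(G)$, then $X,t(\sigma)\vdash r_S$ has a tree for some multiset $X$ of at most $c\cdot\max(1,|\sigma|)$ rules.*
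2. *If $X,t(\sigma)\vdash r_S$ has a tree for some multiset $X$ of rules, then $\sigma\in L(G)$.*

*Proof:*

1. Take a cut-free derivation of $A_1,\dots,A_n\vdash S$, where $a_i\mapsto A_i$. Starting at the root, use $n$ rules of the last kind to exchange the tokens for $\ell_{A_1},\dots,\ell_{A_n}$. Then follow the derivation, using one rule for each axiom or inference. For $[\multimap R]$ in **LP**, let $C$ be any member of the non-empty antecedent. This takes at most $n+(n+1)h$ rules.

2. Suppose that $X,t(\tau),\ell_{B_1},\dots,\ell_{B_j}\vdash r_C$ has a tree. We claim that $G$ assigns types $\Theta$ to the symbols of $\tau$ such that $\Theta,B_1,\dots,B_j\vdash C$ is derivable.

   We argue by induction on the tree. The root uses a rule. No rule has a token or an $\ell$-type as head, so children with such goals are leaves. Apply the induction hypothesis to the other children. For a rule of the last kind, assign $A$ to the symbol whose token is consumed. For any other rule, apply the axiom or inference that it simulates. In **LP**, the leaf $\ell_C$ guarantees that $[\multimap R]$ has a non-empty antecedent. $\square$

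Now fix any system, and let $g,\kappa,s,u,v,x,y,z$ be primitive types outside $Q$. Unwanted material will be consumed under the goal $g$, and $\kappa$ will be a key that is available only there.

**Definition 7** *For $p\in Q$ let*
$$\mathsf{snk}_p=(p,g\multimap g),\qquad \mathsf{out}_p=(\kappa,g\multimap p),\qquad \mathsf{key}=((\kappa\multimap g)\multimap g).$$
*The* sink *for $p$ is $\mathsf{snk}_p$. The* source *for $p$ is the multiset $\mathsf{src}_p=\mathsf{key}+\mathsf{out}_p+g$. For a rule $D$ of the form (1) let*
$$T(D)=\mathsf{snk}_p+\sum_{i=1}^m\big(\mathsf{src}_{p_i}+\mathsf{snk}(\Delta_i)\big),$$
*where $\mathsf{snk}(\Delta)$ has one sink for each member of $\Delta$. A multiset $\Gamma$ is* disposable *if $\Gamma,g\vdash g$ is derivable in **LP**$_\emptyset$.*

Direct calculation gives $[\mathsf{src}_p]=p$, $[\mathsf{snk}_p]=-p$ and $[T(D)]=-[D]$.

**Lemma 8** *The following are disposable: every sum of disposable multisets, every sum of sources and sinks that has count $0$, and $D+T(D)$ for every rule $D$.*

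*Proof:* The first claim follows by cut on $g$. A sum of sources and sinks with count $0$ splits into pairs $\mathsf{src}_p+\mathsf{snk}_p$, and these are disposable by derivation 1 of the Appendix. The last claim is derivation 2. $\square$

It remains to divide an antecedent between a core and the disposal. In a rigid grammar, a symbol that can start a derivation can do so at each of its occurrences. So there may be many starts, and all but one must be kept idle. The clauses of Figure 3 enforce this. Their asymmetry resembles that of Lifting in (Costa Florêncio, 2003): $x$ can be turned into $y$, but never back.

$$\begin{aligned}
\mathsf{open}&=(g,(x\multimap u)\multimap s) &\qquad \mathsf{call}&=(y,s,(z\multimap u)\multimap u)\\
\mathsf{switch}&=(v\multimap u) & \mathsf{return}&=(z,(y,q\multimap v)\multimap v)\\
\mathsf{step}&=(x\multimap y) & \mathsf{read}_a&=(x,(x,t_a\multimap v)\multimap v)\\
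\mathsf{close}&=(y,q\multimap v)
\end{aligned}$$

Figure 3: The control clauses.

**Definition 9** *Let*
$$\Omega^+=\mathsf{open}+\mathsf{switch}+\mathsf{step}+\mathsf{close}+g+\mathsf{src}_q,\qquad \Omega^-=\mathsf{call}+\mathsf{return}+\mathsf{snk}_q.$$
*Given $w:\Sigma\to\mathbb Z$, let $\Omega_a$ consist of $w(a)$ copies of $\Omega^+$ if $w(a)\ge0$, and of $-w(a)$ copies of $\Omega^-$ otherwise. Put*
$$\Pi_a=\mathsf{read}_a+\mathsf{snk}_{t_a}+c\sum_{D\in R}\big(D+T(D)\big)+\Omega_a,$$
*and $\Pi(a_1\dots a_n)=\Pi_{a_1}+\dots+\Pi_{a_n}$.*

All members of $\Pi_a$ are clauses. We have $[\Omega^+]=s$, $[\Omega^-]=-s$ and $[\mathsf{read}_a]=t_a$, and therefore
$$[\Pi(\sigma)]=w(\sigma)\,s.\tag{2}$$

**Lemma 10** *The sequent $\Pi(\sigma)\vdash s$ is derivable, in either calculus, iff $w(\sigma)=1$ and $\sigma$ has a core.*

*Proof:* By Lemma 3 the choice of calculus is immaterial. By (2) we may assume $w(\sigma)=1$. Then $\Pi(\sigma)$ contains $N\ge1$ copies of $\Omega^+$ and $N-1$ copies of $\Omega^-$.

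1. Suppose that $X,t(\sigma)\vdash q$ is the root of a core. We may regard $X$ as part of $\Pi(\sigma)$. Let $J$ consist of the remaining copies of rules, together with all the sources and sinks of $\Pi(\sigma)$. Writing $\mathsf{read}(\sigma)$ for the $\mathsf{read}$ clauses, we have
$$\begin{aligned}\Pi(\sigma)={}&X+\mathsf{read}(\sigma)+J+N(\mathsf{open}+\mathsf{switch}+\mathsf{step}+\mathsf{close}+g)\\&+(N-1)(\mathsf{call}+\mathsf{return}).\end{aligned}$$

   Remove $D+T(D)$ from $J$ for each copy of a rule $D$ in $J$. What is left is a sum of sources and sinks with count
$$-[X]-[t(\sigma)]+Nq-(N-1)q.$$
   This is $0$, by the count invariant for the core. So $J$ is disposable by Lemma 8.

   Derivation 3 of the Appendix now derives $s$ from $X+\mathsf{read}(\sigma)+J$ and one copy each of $\mathsf{open},\mathsf{switch},\mathsf{step},\mathsf{close},g$. Derivation 4, applied $N-1$ times, adds the rest of $\Pi(\sigma)$.

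2. Conversely, take a tree for $\Pi(\sigma)\vdash s$. Every antecedent in it consists of members of $\Pi(\sigma)$ and of released types. The latter lie in $Q\cup\{\kappa,x,y,z\}$.

   (a) *The state of a node.* Let $\varphi(A)$ be the sum of the coefficients of $u,v,x,y,z$ in $[A]$. Inspection of Figure 3 shows that $\varphi$ vanishes on every member of $\Pi(\sigma)$. By the count invariant, an antecedent therefore contains exactly one occurrence of $x$, $y$ or $z$ as a member if its goal is among $u,v,x,y,z$, and none otherwise. Call this member the *state* of the node.

   A node with goal $x$ or $z$ is a leaf. A node with goal $y$ has antecedent $y$ or $\mathsf{step}+x$. The first child of a node using $\mathsf{call}$, $\mathsf{return}$, $\mathsf{read}_a$ or $\mathsf{close}$ has one of these three goals, and nothing is released to it. It must therefore take the state of its parent. So the following table lists all possibilities for nodes with goal $s$, $u$ or $v$.

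   | goal | clause used | state | goal and state of the last child |
   |---|---|---|---|
   | $s$ | $\mathsf{open}$ | none | $u$, $x$ |
   | $u$ | $\mathsf{call}$ | $x$ or $y$ | $u$, $z$ |
   | $u$ | $\mathsf{switch}$ | any | $v$, unchanged |
   | $v$ | $\mathsf{return}$ | $z$ | $v$, $y$ |
   | $v$ | $\mathsf{read}_a$ | $x$ | $v$, $x$ |
   | $v$ | $\mathsf{close}$ | $x$ or $y$ | $q$, none |

   (b) *Sessions.* A *session* is a path that starts at a node using $\mathsf{open}$ and follows last children until $\mathsf{close}$ is used. The goals $u$ and $v$ arise only at last children of nodes in the table, so every node with such a goal lies on a session. By the table, the clauses used along a session form one of the sequences
$$\mathsf{open},\ \mathsf{call},\ \mathsf{switch},\ \mathsf{return},\ \mathsf{close}\qquad(\textit{idle}),$$
$$\mathsf{open},\ \mathsf{switch},\ \mathsf{read}_{b_1},\dots,\mathsf{read}_{b_j},\ \mathsf{close}\qquad(\textit{active},\ j\ge0).$$
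   The tree uses $\mathsf{open}$ exactly $N$ times and $\mathsf{call}$ exactly $N-1$ times. Hence exactly one session is active, and it uses all of $\mathsf{read}(\sigma)$. Let $\nu$ be the last child of its $\mathsf{close}$ node. The goal of $\nu$ is $q$.

   (c) *The antecedent of $\nu$.* The goal $s$ arises only at the root and at the second child of a $\mathsf{call}$ node. So the path from the root to $\nu$ alternates between $\mathsf{open}$ and $\mathsf{call}$ nodes and then runs through the active session. Only copies of $x$ and the tokens $t(\sigma)$ are released along it.

   All these tokens reach $\nu$, because the first children of the $\mathsf{read}$ and $\mathsf{close}$ nodes have no tokens in their antecedents. No $x$ reaches $\nu$, by (a). Thus the antecedent of $\nu$ is $X+t(\sigma)$ for some part $X$ of $\Pi(\sigma)$. In particular, it does not contain $\kappa$.

   (d) *The subtree at $\nu$.* Consider a node whose goal $p$ is in $Q$ and whose antecedent does not contain $\kappa$. It cannot use $\mathsf{out}_p$: the first child would have goal $\kappa$, and the only clause with that head is $\kappa$ itself. So it uses a rule or the primitive type $p$. Its children then again have goals in $Q$ and antecedents without $\kappa$.

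   By induction, the subtree at $\nu$ uses only rules and members of $Q$. It uses every member of $X$, and no member of $\Pi(\sigma)$ lies in $Q$. So $X$ consists of rules. As $\Pi(\sigma)$ has $c|\sigma|$ copies of each rule, the subtree is a core for $\sigma$. $\square$

We call the subtree at $\nu$ *the core of the tree*. Part 1 of the proof shows that, if $w(\sigma)=1$, every core for $\sigma$ is the core of some tree for $\Pi(\sigma)\vdash s$.

**Theorem 11** *Fix one of the calculi **LP** and **LP**$_\emptyset$, and let $L=L(G)$ for an arbitrary grammar $G$.*

1. *$L$ is generated by a standard rigid grammar iff it satisfies the count condition.*
2. *If $L$ does not contain the empty string, it is generated by a standard 2-valued grammar.*
3. *$L$ is generated by a rigid product-free grammar with types of order at most 4 and a compound distinguished type. This grammar is computable from $G$ in polynomial time.*

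*The grammars in 1 and 2 can also be taken product-free and of order at most 4, unless the calculus is **LP** and $L$ contains a string of length one.*

*Proof:*

1. Necessity was noted after Definition 1. For sufficiency, form $\Pi_a$ from the system of $G$ and a map $w$ witnessing the count condition. By Lemmas 6 and 10, $\Pi(\sigma)\vdash s$ is derivable iff $\sigma\in L$. By Lemma 4, the grammar $a\mapsto\Pi_a^\bullet$ with distinguished type $s$ generates $L$.

2. Extend the system of $G$ by a new symbol $\sharp$, a new goal $q$, and the rule $(t_\sharp,r_S\multimap q)$. Put $w(\sharp)=1$, and $w(a)=0$ for $a\in\Sigma$. A core uses the new rule at its root and nowhere else. So for $\sigma\in\Sigma^*$, Lemmas 6 and 10 give
$$\Pi(\sigma)+j\,\Pi_\sharp\vdash s\ \text{ is derivable}\iff j=1\text{ and }\sigma\in L.\tag{3}$$
Assign to each $a\in\Sigma$ the types $\Pi_a^\bullet$ and $(\Pi_a+\Pi_\sharp)^\bullet$. By (3) and Lemma 4 this grammar generates $L$.

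3. With the same multisets, assign $\Pi_a^\uparrow$ to $a$ and take $(\Pi_\sharp\multimap s)$ as distinguished type. Since $[\multimap R]$ is invertible, (3) and Lemma 4 show that the language is $L$. The proviso of Lemma 4 holds because $\Pi_\sharp$ is always present.

   Clauses have order at most 2, so $\Pi_a^\uparrow$ has order at most 4. The number of rules is at most quadratic in the size of $G$, and $c$ is linear.

For the final claim, replace each $\Phi^\bullet$ by $\Phi^\uparrow$ in 1 and 2. This adds no strings, since $\Phi\vdash\Phi^\uparrow$. By Lemma 4 it can lose only strings of length one, and only in **LP**. $\square$

The exception cannot be removed. A standard rigid product-free **LP** grammar that generates the strings $a$ and $b$ assigns the distinguished type to both, so they are interchangeable. Hence it cannot generate $\{a,b,ad,da\}$, although this language satisfies the count condition.

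A *limit point* of a class of languages is a member that is the union of a strictly ascending chain of members. A class that has one is not learnable, even non-effectively (Costa Florêncio, 2003, Lemma 3). That paper constructs one limit point for each calculus, using product.

**Corollary 12** *In either calculus, every infinite language of a standard rigid grammar is a limit point for the class of such languages. The standard rigid product-free grammars have a limit point as well.*

*Proof:* Every finite permutation-closed set of non-empty strings has a grammar. For each member $a_1\dots a_n$, take fresh primitive types $p_2,\dots,p_n$, and assign $(p_2,\dots,p_n\multimap s)$ to $a_1$ and $p_i$ to $a_i$ for $i\ge2$.

The count condition passes to subsets. So if $L$ has a standard rigid grammar, then by Theorem 11 so does $\{\sigma\in L:|\sigma|\le n\}$ for every $n$. For the second claim, let $L$ consist of the permutations of the strings $ab^n$ with $n\ge1$. It is generated by $a\mapsto s$, $b\mapsto s\multimap s$, and has no string of length one. $\square$

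Theorem 11 also has a consequence for linear logic. Consider the following problem.

> (D) Given types $D_1,\dots,D_j,C$, is $X\vdash C$ derivable in **LP**$_\emptyset$ for some multiset $X$ of copies of the $D_i$?

This is derivability of $!D_1,\dots,!D_j\vdash C$ in intuitionistic linear logic. By (de Groote et al., 2004) it is interreducible with provability in multiplicative exponential linear logic, and with reachability in branching vector addition systems. It is therefore decidable (Bizière et al., 2026). It includes Petri net reachability, so it is Ackermann-hard (Czerwiński and Orlikowski, 2021; Leroux, 2021).

**Corollary 13** *Problem (D) reduces in polynomial time to derivability of $!A\vdash B$, where $A$ and $B$ are built with $\multimap$ alone and have order at most 4. In particular, it is Ackermann-hard to decide whether some number of copies of $A$ derives $B$.*

*Proof:* Consider the grammar that assigns $D_1,\dots,D_j$ to a single symbol and has distinguished type $C$. The answer to (D) is yes iff its language is non-empty. Apply Theorem 11.3. $\square$

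**Corollary 14** *In either calculus, it is decidable whether a given grammar is equivalent to some standard rigid grammar. The problem is Ackermann-hard.*

*Proof:* We must decide the count condition for $L=L(G)$. First we test a given map $w$. Take new primitive types $e,e_+,e_-$. Let $W_a$ consist of $w(a)$ copies of $e_+$ or $-w(a)$ copies of $e_-$, according to the sign of $w(a)$. To the rules of the system of $G$ add $(e_+,e_-,e\multimap e)$, the clauses $((t_a,W_a\multimap e)\multimap e)$ for all $a$, and one of the following pairs:
$$(e_+,e\multimap e),\ \ (e_+,e_+,r_S\multimap e)\qquad\text{or}\qquad(e_-,e\multimap e),\ \ (r_S\multimap e).$$

Consider a tree that derives $e$ from copies of these clauses. Its nodes with goal $e$ form a path. This path releases $t(\sigma)$ for some $\sigma$, consumes all the $e_\pm$ that it releases, and passes $t(\sigma)$ to a node with goal $r_S$. By Lemma 6, such a tree exists iff some $\sigma\in L$ has $w(\sigma)\ge2$ (first pair), respectively $w(\sigma)\le0$ (second pair). So two instances of (D) decide whether $w$ equals 1 throughout $L$.

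Now maintain a finite set $F\subseteq L$, initially empty. If the equations $w(\sigma)=1$ for $\sigma\in F$ have no integer solution, answer no. Otherwise test one solution $w$, and answer yes if it passes. If it fails, find $\sigma\in L$ with $w(\sigma)\ne1$ by enumeration, add it to $F$, and repeat. The Parikh vector of each added string lies outside the affine hull of the earlier ones, so at most $|\Sigma|+1$ strings are added.

For hardness, take an instance of (D) and a fresh distinguished type $s$. Assign $D_1,\dots,D_j$, $C\multimap s$ and $s\multimap s$ to one symbol $a$, and work in **LP**$_\emptyset$. If the instance is positive, the language contains $a^n$ and $a^{n+1}$ for some $n$, so the count condition fails. If it is negative, the language is empty, as one sees by substituting $C$ for $s$ and cutting with $\vdash C\multimap C$. The count condition then holds.

Hardness transfers to **LP**, because the grammar with products built for Theorem 11.2 has polynomial size and generates the same language in both calculi. $\square$

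## 4 The preservation of meaning and word order

An *interpretation* of a grammar gives each primitive type $p$ a type $p^\circ$ of the simply typed $\lambda$-calculus with pairs and constants. We put $(A\multimap B)^\circ=A^\circ\to B^\circ$ and $(A\bullet B)^\circ=A^\circ\times B^\circ$. Each assignment $a\mapsto A$ receives a closed term of type $A^\circ$. An assignment may be listed several times with different terms, and then counts several times.

The *value* of a derivation is its Curry–Howard term with the lexical terms substituted, up to $\beta\eta$-equality. Cut elimination preserves values. The *meanings* of a string are the values of its derivations. We assume a constant of each base type, so that every type has a closed dummy term, written $\ast$.

**Theorem 15** *If $G$ is interpreted, the grammars of Theorem 11.1 and 11.2 can be interpreted, with one term per assignment, so that every string has exactly the same meanings as in $G$.*

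*Proof:* Interpret $\ell_A$ and $r_A$ by $A^\circ$, and $q,s,u,v$ by $S^\circ$. Interpret the other primitive types arbitrarily. Give the rules the terms of Figure 2. The rule for an assignment with term $M$ gets $\lambda\alpha f.\,fM$, and the rule for $\sharp$ gets $\lambda\alpha m.\,m$.

Each term in Figure 2 is the Curry–Howard operation of the simulated inference. So both translations in Lemma 6 preserve values. The values of the cores for $\sigma$ (for $\sigma\sharp$ in the case of Theorem 11.2) are thus exactly the meanings of $\sigma$ in $G$. Now put
$$\begin{gathered}\mathsf{open}:\lambda\alpha f.\,f\ast,\qquad \mathsf{call}:\lambda\alpha mf.\,m,\qquad \mathsf{switch}:\lambda m.\,m,\\ \mathsf{read}_a:\lambda\alpha f.\,f\alpha\ast,\qquad \mathsf{close}:\lambda\alpha m.\,m,\end{gathered}$$
and give dummy terms to all other clauses. Along the path described in part 2(c) of Lemma 10, each node passes on the value of the next. Hence a tree has the value of its core.

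Finally, let the members of $\Phi$ have terms $M_1,\dots,M_j$. Give $\Phi^\bullet$ their tuple, and give $\Phi^\uparrow$ the term $\lambda f.\,fM_1\dots M_j$. Both directions of Lemma 4 then preserve values. Since every tree has a core and every core occurs in a tree, the theorem follows. $\square$

Abstract categorial grammars (de Groote, 2001) obtain word order by interpreting **LP**$_\emptyset$ derivations as strings. Here the interpretation must be linear, so nothing can be erased as it was above.

Let $\mathit{str}=o\to o$, and treat each $a\in\Sigma$ as a constant of type $\mathit{str}$. Concatenation $M\cdot M'$ is composition, and the empty string $\varepsilon$ is the identity. A (string) *ACG* consists of:

- for each primitive type $p$, a type $p^\circ$ built from $o$ and $\to$;
- a primitive distinguished type $S$ with $S^\circ=\mathit{str}$;
- finitely many *entries* $(A,M)$, where $A$ is product-free and $M$ is a closed linear term of type $A^\circ$.

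It generates the values of the **LP**$_\emptyset$ derivations of $S$ from copies of its entries. It is *lexicalized* if every entry contains a constant. We call it *$k$-valued* if every entry contains exactly one occurrence of a constant and each constant occurs in at most $k$ entries, and *rigid* if $k=1$.

**Theorem 16** *Let $L$ be generated by a lexicalized ACG. Then $L$ is generated by a rigid ACG iff it satisfies the count condition, and it is always generated by a 2-valued ACG.*

*Proof:* In a rigid ACG, a derivation of $\sigma$ uses the entry for $a$ once for each occurrence of $a$ in $\sigma$. So the count condition is necessary. Suppose now that it holds.

(a) *The system.* Write the term of each entry $(A,M)$ as $M'a_1\dots a_j$, where $j\ge1$ and $M'$ is closed, linear and free of constants. In Figure 2, take the rule for this entry to be
$$(t_{a_1},\dots,t_{a_j},(\ell_A\multimap r_S)\multimap r_S).$$
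The proof of Lemma 6 applies as before. It translates between cores for $\sigma$ and derivations whose entries together contain exactly the symbols of $\sigma$, counted with multiplicity. The bound on the number of rules still holds, since such a derivation has at most $|\sigma|$ entries.

(b) *The value of a core.* Let $B^\dagger$ result from $B$ by substituting $\mathit{str}$ for $o$. Interpret $\ell_A$ and $r_A$ by $(A^\circ)^\dagger$, the tokens by $\mathit{str}^\dagger$, and $g,\kappa,s,u,v,x,y,z$ by $\mathit{str}$. The rule for an entry gets the term
$$\lambda\alpha_1\dots\alpha_jf.\,f(M'\alpha_1\dots\alpha_j).$$
This is well typed because $M'$ has no constants. The other rules keep their terms, which are linear in the product-free case. If a derivation has value $b_1\dots b_n$, the corresponding core has value $\lambda\xi.\,\alpha_1(\cdots(\alpha_n\xi))$, where $\alpha_i$ is the variable of a token $t_{b_i}$.

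(c) *The other clauses.* Every type $B=B_1\to\dots\to B_m\to\mathit{str}$ built from $\mathit{str}$ has closed linear constant-free terms $I_B:B$ and $E_B:B\to\mathit{str}$. They are defined recursively by
$$I_B=\lambda\xi_1\dots\xi_m.\ \varepsilon\cdot(E_{B_1}\xi_1)\cdots(E_{B_m}\xi_m),\qquad E_B=\lambda f.\,fI_{B_1}\dots I_{B_m}.$$
Put
$$\mathsf{read}_a:\lambda\alpha f.\,f\alpha(\lambda\xi.\,a\cdot\xi),\qquad \mathsf{close}:\lambda\alpha m.\ \alpha\cdot(m\,\varepsilon),$$
and give every remaining clause the appropriate term $I_B$. Take as entries the types $\Pi_a^\uparrow$, with terms formed as in Theorem 15. The entry for $a$ contains a single occurrence of a constant, namely $a$. So this ACG is rigid.

(d) *The value of a tree.* In the term of a tree for $\Pi(\sigma)\vdash s$, reduce the redexes at the $\mathsf{read}$ nodes and at the $\mathsf{close}$ node of the active session. This substitutes $\lambda\xi.\,b_i\cdot\xi$ for $\alpha_i$ in the value of the core, and applies the result to $\varepsilon$. The outcome is a closed subterm equal to the string $b_1\dots b_n$, and it contains all the constants.

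So the whole term equals $K(b_1\dots b_n)$, where $K:\mathit{str}\to\mathit{str}$ is closed, linear and free of constants. The only such term, up to $\beta\eta$-equality, is the identity. By Lemmas 4 and 10, and since every core of a string with $w(\sigma)=1$ occurs in a tree, the rigid ACG generates $L$.

For the 2-valued grammar, add $\sharp$ as in Theorem 11.2. Interpret $q$ by $\mathit{str}^\dagger$. Give the new rule the term $\lambda\alpha m\xi.\,\alpha(m\xi)$, and give $\mathsf{read}_\sharp$ the term $\lambda\alpha f.\,f\alpha(\lambda\xi.\xi)$. The entries $\Pi_a^\uparrow$ and $(\Pi_a+\Pi_\sharp)^\uparrow$ each contain only the one constant $a$, and the same argument applies. $\square$

If $L$ has a lexicalized ACG and $\sharp$ is a new symbol, then $L\sharp$ has one too, and it satisfies the count condition. So $L\sharp$ has a rigid ACG. By (de Groote and Pogodalla, 2004) and (Kanazawa and Yoshinaka, 2005), this covers every multiple context-free language without the empty string.

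**Corollary 17** *Interpreted standard rigid grammars, in either calculus, are not learnable from sentence–meaning pairs. Rigid ACGs are not learnable from strings.*

*Proof:* Take an interpreted standard rigid grammar with an infinite language. Its pairs $(\sigma,M)$ with $|\sigma|\le n$ form a finite set, closed under permutations of $\sigma$. This set is generated as in Corollary 12, with one group of assignments per pair, the first symbol receiving the term $\lambda\xi_2\dots\xi_{|\sigma|}.M$. By Theorem 15 it has an interpreted standard rigid grammar. So there is a limit point.

For ACGs, every finite set of non-empty strings has a lexicalized grammar. By Theorem 16, every infinite language of a rigid ACG is therefore a limit point. $\square$

## 5 Conclusion

For **LP**, **LP**$_\emptyset$ and lexicalized ACGs with a primitive distinguished type, the hierarchy of $k$-valued grammars has exactly two levels. The lower level is cut out by one linear equation on the numbers of symbols, and a full stop in every sentence is enough to satisfy it. This explains the negative result of (Costa Florêncio, 2003): apart from that equation, rigidity tells a learner nothing about the language.

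The conclusion of that paper discusses enriched input as a possible remedy. Corollary 17 shows that meanings are not enough when the lexical terms are unrestricted.

Our construction does not preserve the number of derivations of a sentence, and it uses many primitive types. We do not know whether the bound 4 on the order in Theorem 11 is optimal.

## 6 Appendix: Derivations

Each step below forms a node of a tree, using the clause named on the right.

1. A source and a sink.
$$\begin{array}{rl}
g,\kappa,\mathsf{out}_p\vdash p&\quad\mathsf{out}_p\\
g,\kappa,\mathsf{out}_p,\mathsf{snk}_p,g\vdash g&\quad\mathsf{snk}_p\\
\mathsf{src}_p,\mathsf{snk}_p,g\vdash g&\quad\mathsf{key}
\end{array}$$

2. An unused rule $D$ of the form (1). Let $\Gamma_i=\mathsf{snk}(\Delta_i)+g+\kappa+\mathsf{out}_{p_i}$.
$$\begin{array}{rl}
\Delta_i,\mathsf{snk}(\Delta_i),g\vdash g&\quad\text{the sinks for }\Delta_i\\
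\Gamma_i,\Delta_i\vdash p_i&\quad\mathsf{out}_{p_i}\\
D,\Gamma_1,\dots,\Gamma_m\vdash p&\quad D\\
D,\Gamma_1,\dots,\Gamma_m,\mathsf{snk}_p,g\vdash g&\quad\mathsf{snk}_p\\
D,T(D),g\vdash g&\quad\mathsf{key},\ m\text{ times}
\end{array}$$

3. The active session, from $X,t(\sigma)\vdash q$ and $J,g\vdash g$.
$$\begin{array}{rl}
\mathsf{step},x\vdash y&\quad\mathsf{step}\\
X,t(\sigma),\mathsf{close},\mathsf{step},x\vdash v&\quad\mathsf{close}\\
X,\mathsf{read}(\sigma),\mathsf{close},\mathsf{step},x\vdash v&\quad\text{each }\mathsf{read}_a\\
X,\mathsf{read}(\sigma),\mathsf{close},\mathsf{step},\mathsf{switch},x\vdash u&\quad\mathsf{switch}\\
X,\mathsf{read}(\sigma),\mathsf{close},\mathsf{step},\mathsf{switch},\mathsf{open},J,g\vdash s&\quad\mathsf{open}
\end{array}$$

4. An idle session, from $\Gamma\vdash s$.
$$\begin{array}{rl}
\mathsf{close},y,q\vdash v&\quad\mathsf{close}\\
\mathsf{close},\mathsf{return},z\vdash v&\quad\mathsf{return}\\
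\mathsf{close},\mathsf{return},\mathsf{switch},z\vdash u&\quad\mathsf{switch}\\
\Gamma,\mathsf{close},\mathsf{return},\mathsf{switch},\mathsf{call},\mathsf{step},x\vdash u&\quad\mathsf{call}\\
\Gamma,\mathsf{close},\mathsf{return},\mathsf{switch},\mathsf{call},\mathsf{step},\mathsf{open},g\vdash s&\quad\mathsf{open}
\end{array}$$
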